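\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb R}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\tO}{\widetilde O}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{conjecture}{Bipartite planted clique conjecture}

\begin{document}

\title{Matrix Estimation with One-Sided Covariates:\\ The Computational Value of Choosing the Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times m$ matrix with entries $f(\alpha_u,\beta_i)$, where $f$ is $\lambda$-H\"older, the row covariates $\alpha_u\in[0,1]^{d_1}$ are hidden, and the column covariates $\beta_i\in[0,1]^{d_2}$ are known. We may look at $N$ noisy entries of each row, and we may choose which ones. We give a nonadaptive design and a polynomial-time estimator whose mean squared error, for every $\lambda>0$ and every shape of matrix, is up to logarithms that of an oracle who knows the row covariates, plus
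\[
\Delta=\max\big\{N^{-1},\ \min\{N^{-1/2},\,(Nm)^{-2\lambda/(4\lambda+d_2)}\}\big\}.
\]
When $m\ge N^{1+d_2/(2\lambda)}$, this is minimax optimal over all adaptive designs and all estimators. For smaller $m$ and $n\le\Delta^{-d_1/\lambda}$, it is optimal over all adaptive polynomial-time procedures, assuming the bipartite planted clique conjecture. Uniform sampling obeys the same lower bound with $m$ replaced by $N$. Choosing the entries therefore leaves the minimax rate unchanged, but it can remove the computational barrier to attaining it.
\end{abstract}

\section{Introduction}

Consider a platform with $n$ anonymous users and a catalog of $m$ products whose features are public. The expected rating of product $i$ by user $u$ is $F_{ui}=f(\alpha_u,\beta_i)$, where $f$ is smooth, $\beta_i$ is known and $\alpha_u$ is not. Each user will rate at most $N$ products, and will rate each of them once. How much accuracy does the platform lose by not knowing who its users are?

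Yu \cite{Yu} posed this question for ratings placed uniformly at random and smoothness $\lambda\le1$. Her algorithm estimates the $L_2$ distance between each pair of rows and then averages over neighbors. For a moderate number of rows it matches an oracle that sees the $\alpha_u$. For many rows its error bound stops improving, at
\begin{equation}\label{eq:yu}
N^{-\min\{2\lambda/d_2,\ 4\lambda/(4\lambda+d_2)\}}
\end{equation}
up to logarithms, because the distances cannot be estimated any more accurately.

A platform usually decides which products to show, so its ratings need not be placed uniformly. One might expect this freedom to be of little use, since it does not improve the minimax rate of H\"older regression \cite{CWN}. It does not improve the minimax rate here either. We show that it does improve, by a power of $N$, the rate that can be attained in polynomial time.

The reason is specific to one-sided covariates. The platform cannot tell which users are alike, but it can tell which products are alike, and ratings of nearly identical products act as repeated measurements. A questionnaire made of groups of similar products, with groups of every size, compares users far more accurately than an evenly spread one. The gain is limited by how many similar products the catalog contains. Our upper and lower bounds identify this limit.

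\subsection{Related Literature}

\paragraph{Matrix Estimation.}
The closest work is \cite{Yu}, whose model and three-step outline we keep. Nearest neighbor methods without covariates are analyzed in \cite{LSSY,SPD}, and nonlinear side information is combined with low rank structure in \cite{ACY}. Least squares attains minimax rates in block models, but it requires a combinatorial search \cite{GLMZ}. In these papers the observed entries are not chosen by the statistician. To handle $\lambda>1$ we average linear combinations of disjoint groups of rows. This idea appears in the synthetic nearest neighbors of \cite{ADSS}, and we analyze it with barycentric spanners \cite{AK}.

\paragraph{Nonparametric Regression and Active Sampling.}
The exponent $4\lambda/(4\lambda+d_2)$ is the classical one for estimating an $L_2$ norm, under squared loss, from evenly spread observations \cite{LNS}. Our design avoids it by dividing the budget equally among geometrically spaced amplitudes of the signal. This device goes back to Levin \cite{Levin} and is standard in property testing \cite{BRY}. Adaptive sampling is known to help in low rank completion \cite{KS}. In clustering with bandit feedback it removes a computational gap \cite{TCGV}, and it can locate a feature that separates two groups \cite{GTV}. Those clustering models allow an entry to be measured repeatedly and allow a few rows to be sampled heavily. Ours allows neither. Our statistical lower bound is an adaptive form of Assouad's argument, as in \cite{CWN,ACD}.

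\paragraph{Computational Lower Bounds.}
Low-degree lower bounds are known for graphon estimation \cite{LG} and for Gaussian mixtures \cite{EGV,CV,CV2}, including mixtures with missing entries \cite{Even}. They concern a given sampling law, and so do not apply to a procedure that chooses its own data. We use a reduction instead, following \cite{BR,MW}, and start from a conjecture stated by Brennan and Bresler \cite{BB}. Planted subgraph problems with adaptive queries are studied in \cite{HMP}. Our reduction answers queries through a sequential version of the comparison theorem for Gaussian linear experiments \cite{HT}. A scalar analogue is used for adaptive composition in differential privacy \cite{ST}.

\subsection{Contributions}

We give a design and a polynomial-time estimator whose error is the oracle rate plus $\Delta$, up to logarithms. For a large catalog, this replaces \eqref{eq:yu} by the parametric rate $1/N$. The estimator exploits every order of smoothness in the hidden covariate, with no nondegeneracy condition on $f$. We show that no adaptive design and no amount of computation can then do better.

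For a smaller catalog, we prove a matching computational lower bound that holds against every adaptive design. The main step is a family of H\"older matrices on which any $N$ adaptively chosen entries of a row can be simulated from one Gaussian vector of dimension $N^2\Delta^2$. When $d_1\ge d_2$, it follows that $m=N^{1+d_2/(2\lambda)}$ is the exact catalog size, in the exponent, at which the computational gap disappears.

The same reduction applies to uniform sampling. It shows that our gain over \eqref{eq:yu} cannot in general be obtained by changing the estimator alone.

\section{Model}

\begin{assumption}[Row and column covariates]
The covariates $\alpha_1,\dots,\alpha_n\in[0,1]^{d_1}$ and $\beta_1,\dots,\beta_m\in[0,1]^{d_2}$ are independent and uniform. Only the $\beta_i$ are revealed.
\end{assumption}

\begin{assumption}[Gaussian observation noise]
The data are $X_{ui}=F_{ui}+\epsilon_{ui}$, where $F_{ui}=f(\alpha_u,\beta_i)$. The $\epsilon_{ui}$ are independent centered Gaussians of known variance, which we normalize to one.
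\end{assumption}

\begin{assumption}[Smoothness of latent function]
For some $\lambda,L>0$, the function $f$ lies in the class $\cH(\lambda,L)$. That is, $f$ and its partial derivatives up to order $\lceil\lambda\rceil-1$ are bounded by $L$, and those of order $\lceil\lambda\rceil-1$ are H\"older continuous with exponent $\lambda-\lceil\lambda\rceil+1$ and constant $L$.
\end{assumption}

\begin{assumption}[Sampling budget]
A \emph{procedure} sees $\beta$, queries entries of $X$ one at a time, and outputs an estimate $\hat F$. It may be randomized, and each query may depend on all earlier answers in all rows. No entry is queried twice, and at most $N$ entries are queried in any row, where $2\le N\le m$.
\end{assumption}

For comparison, \emph{uniform sampling} reveals each entry independently with probability $p=N/m$, as in \cite{Yu}. Write $F_u$ for row $u$ and $\|x\|_m^2=\frac1m\sum_ix_i^2$. For a function $g$ we write $\|g\|_m$ for the norm of $(g(\beta_i))_i$. The \emph{risk} of a procedure is the supremum over $f\in\cH(\lambda,L)$ of
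\[
\MSE=\E\Big[\frac1n\sum_{u\in[n]}\|\hat F_u-F_u\|_m^2\Big].
\]

Throughout, $\ell=\log(2nm)$. Constants $c,C$ and the exponents of polynomial running times depend only on $\lambda,L,d_1,d_2$. The notation $\tO$ hides a factor $C\ell^C$. Algorithms may use real arithmetic and sample from explicit densities on the line.

Two rates will appear:
\begin{align}
R&=\min\Big\{N^{-\frac{2\lambda}{2\lambda+d_2}},\ (nN)^{-\frac{2\lambda}{2\lambda+d_1+d_2}},\ (np)^{-\frac{2\lambda}{2\lambda+d_1}}\Big\},\label{eq:R}\\
\Delta(N,m)&=\max\Big\{N^{-1},\ \min\big\{N^{-1/2},\ (Nm)^{-\frac{2\lambda}{4\lambda+d_2}}\big\}\Big\}.\label{eq:Delta}
\end{align}
We abbreviate $\Delta=\Delta(N,m)$. The rate $R$ is that of the oracle who sees $\alpha$. Its three terms come from smoothing within rows, over the whole matrix, and within columns. Define
\[
h=1/\lceil R^{-1/(2\lambda)}\rceil,\qquad K_h=\min(n,h^{-d_1}),\qquad D_h=\min(m,h^{-d_2}).
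\]
Expanding the product $K_hD_h$ into a minimum of four terms shows that
\begin{equation}\label{eq:balance}
cR\le h^{2\lambda}\le \frac{K_hD_h}{nN}\le CR .
\end{equation}

\section{Algorithm}

Half of the budget is spent on a \emph{panel} of columns shared by all rows, which is used to compare rows. The other half is spread at random and is used for the final estimate.

Let $J$ be the largest integer with $m2^{-Jd_2}\ge24\ell$. A \emph{level-$j$ cube} is a dyadic subcube of $[0,1]^{d_2}$ with side $2^{-j}$. Call $\beta$ \emph{regular} if, for $0\le j\le J$, every level-$j$ cube contains between $\frac12m2^{-jd_2}$ and $2m2^{-jd_2}$ of the $\beta_i$. If $N\le C\ell^2$ for a large constant $C$, or if $\beta$ is not regular, we output zero. Otherwise we proceed as follows.

\paragraph{Step 0: Choice of entries.}
Set $N_1=\lfloor N/(2J+4)\rfloor$ and $N_2=\lfloor N/2\rfloor$. For $0\le j\le J$, let
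\[
r_j=\lceil m2^{-jd_2}/2\rceil,\qquad t_j=\lfloor N_1/r_j\rfloor\le 2^{jd_2}.
\]
Choose $t_j$ distinct level-$j$ cubes uniformly at random. The first $r_j$ columns in a chosen cube form a \emph{block}, and $\cB_j$ is the set of these blocks. Add one more level, $j=J+1$, whose blocks are $t_j=N_1$ distinct random columns, so that $r_j=1$. The panel is the union of all blocks.

In each row $u$, query the panel and an independent uniformly random set $\cE_u$ of $N_2$ columns. This uses at most $N$ entries, and it does not depend on $\lambda$ or $d_1$.

To separate the two uses of the data, draw independent standard Gaussians $\zeta_{ui}$ and set $X'=X+\zeta$ and $X''=X-\zeta$. Given $F$, these matrices are independent, with mean $F$ and noise variance $2$.

\paragraph{Step 1: Initial row estimates.}
Let $\Pi$ be the orthogonal projection of $\Reals^m$ onto the vectors $(P(\beta_i))_i$, where $P$ is a polynomial of degree less than $\lambda$ on each cell of the grid with side $h$. Its rank is at most $CD_h$. Set
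\[
\tilde F_u=\Pi x_u,\qquad x_{ui}=\frac m{N_2}\,\Ind(i\in\cE_u)\,X''_{ui}.
\]

\paragraph{Step 2: Row distance estimates.}
For $w\in\Reals^n$ let $g_w=\sum_vw_vf(\alpha_v,\cdot)$. The basic example is $w=e_u-e_v$, for which $g_w$ is the difference of two rows. For a block $B$ let $\bar X_B(w)=|B|^{-1}\sum_{i\in B}\sum_vw_vX'_{vi}$. With $\gamma$ a large constant, define at each level with $t_j\ge1$
\begin{align*}
U_j(w)&=\frac1{2r_jt_j}\Big[\sum_{B\in\cB_j}\big(r_j\bar X_B(w)^2-2\|w\|_2^2\big)-\gamma\big(\sqrt{t_j\ell}+\ell\big)\Big],\\
V_j(w)&=\max_{B\in\cB_j}\Big(|\bar X_B(w)|-\gamma\sqrt{\ell/r_j}\Big)_+^2 .
\end{align*}
Let $\hat d^2(w)$ be the largest of all these numbers. The statistic $U_j$ detects many weak blocks, and $V_j$ detects a single strong one.

\paragraph{Step 3: Nearest neighbor estimates.}
Let $q$ be the dimension of the space of polynomials in $d_1$ variables of degree less than $\lambda$. A \emph{stencil} is a pair $(I,s)$, where $I\subseteq[n]$ has between $1$ and $q$ elements, and $s\in\Reals^n$ is supported on $I$ with entries in $[-1,1]\cap\frac1m\mathbb Z$. It is a \emph{neighbor} of row $u$ if
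\[
\hat d^2(e_u-s)\le\eta^2,\qquad \eta=C(h^\lambda+1/m),
\]
for a large constant $C$. The stencil $(\{u\},e_u)$ is always a neighbor. Greedily select a maximal family of neighbors $(I_1,s_1),\dots,(I_{M_u},s_{M_u})$ whose sets are pairwise disjoint. Output
\[
\hat F_u=\sum_{v\in[n]}W_{uv}\tilde F_v,\qquad W_u=\frac1{M_u}\sum_{k=1}^{M_u}s_k,
\]
with entries clipped to $[-L,L]$.

The running time is $(nm)^{O(q)}$. For $\lambda\le1$ we have $q=1$, and the analysis uses only the stencils $(\{v\},e_v)$. Restricted to these, Step 3 is ordinary nearest neighbor averaging and the running time is $\tO(n^2m)$.

\section{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
For all $\lambda>0$, $n\ge1$ and $2\le N\le m$, the procedure above has risk $\tO(R+\Delta)$.
\end{theorem}

The proof holds for arbitrary fixed row covariates. The next result gives the benchmark for unlimited computation. Its second half is a routine bound in the style of \cite{GLMZ}, which we include for comparison.

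\begin{theorem}\label{thm:stat}
Every procedure, and every estimator under uniform sampling, has risk at least $c(R+1/N)$. In both settings, exhaustive least squares on randomly placed entries has risk $\tO(R+1/N)$.
\end{theorem}

To explain the difference between $1/N$ and $\Delta$ we use the following conjecture from \cite{BB}. Under $H_0$ we observe an $n_0\times T$ matrix of independent uniform signs. Under $H_1$ we observe such a matrix after a uniformly random $k_1\times k_2$ submatrix has been set to $+1$.

\begin{conjecture}
Suppose that $n_0,T\to\infty$, that each is bounded by a polynomial in the other, and that $k_1=o(\sqrt{n_0})$ and $k_2=o(\sqrt T)$. Then no randomized polynomial-time test has both error probabilities tending to zero.
\end{conjecture}

\begin{theorem}\label{thm:comp}
Assume the conjecture. Let $n=\lceil N^{\kappa_1}\rceil$ and $m=\lceil N^{\kappa_2}\rceil$ for fixed $\kappa_1>0$ and $\kappa_2\ge1$.
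\begin{enumerate}
\item[(a)] If $n=O(\Delta^{-d_1/\lambda})$, then no polynomial-time procedure, adaptive or not, has risk at most $\Delta\,\ell^{-9-2\lambda}$ for all large $N$.
\item[(b)] For polynomial-time estimators under uniform sampling, the same statement holds with $\Delta(N,N)$ in place of $\Delta$, whatever the value of $m$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $m^*=N^{1+d_2/(2\lambda)}$.
\begin{enumerate}
\item[(a)] If $m\ge m^*$, our procedure is minimax optimal up to logarithms, for every $n$.
\item[(b)] Under the hypotheses of Theorem \ref{thm:comp}(a), the optimal polynomial-time rate is $R+\Delta$ up to logarithms.
\item[(c)] Assume the conjecture, and let $d_1\ge d_2$ and $m=\lceil N^{\kappa_2}\rceil$ with $1\le\kappa_2<1+d_2/(2\lambda)$. At $n\asymp\Delta^{-d_1/\lambda}$, the optimal polynomial-time rate exceeds the minimax rate by a positive power of $N$.
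\end{enumerate}
\end{corollary}

\begin{proof}
We have $\Delta=1/N$ exactly when $m\ge m^*$, which gives (a). Part (b) combines the three theorems. In (c), $N\Delta$ is a positive power of $N$, and $nN\ge c(N\Delta)\Delta^{-(2\lambda+d_1+d_2)/(2\lambda)}$. Hence $R\le C\Delta(N\Delta)^{-2\lambda/(2\lambda+d_1+d_2)}$, so both $R$ and $1/N$ are polynomially smaller than $\Delta$.
\end{proof}

When $d_2\le4\lambda$, the quantity $\Delta(N,N)$ equals \eqref{eq:yu}. Theorem \ref{thm:comp}(b) then shows that, under uniform sampling and for $n\le N^{4d_1/(4\lambda+d_2)}$, the level at which the bound of \cite{Yu} stops is a barrier for all efficient estimators. Choosing the entries replaces $N^2$ by $Nm$ in that rate, until the rate reaches $1/N$.

For example, take $\lambda=1$ and $d_1=d_2=4$. With $n=N^2$, efficient estimation under uniform sampling cannot beat $N^{-1/2}$. Our procedure attains the oracle rate $N^{-3/5}$ once $m\ge N^{7/5}$. With $n\ge N^4$ and $m\ge N^3$ it attains $N^{-1}$, while \eqref{eq:yu} remains $N^{-1/2}$.

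Three limitations should be noted. We use the conjecture with sides of different sizes, and we do not know how to derive that case from the ordinary planted clique conjecture. We do not determine the optimal polynomial-time rate when both $\Delta\gg R+1/N$ and $n\gg\Delta^{-d_1/\lambda}$, a case that requires $m<m^*$. Finally, we have not optimized the logarithmic factors.

\section{Proof Sketch}

Suppose that two rows differ by about $A$ on a fraction $\nu$ of the columns, so that their squared distance is about $A^2\nu$. By smoothness, the difference keeps its sign and size on cubes of side about $A^{1/\lambda}$. We need about $1/\nu$ random blocks to find such a cube, and about $A^{-2}$ columns per block to see the difference. The total cost is $1/(A^2\nu)$, which is parametric whatever $A$ may be. The panel tries all block sizes at once.

This fails only when a cube of side $A^{1/\lambda}$ holds fewer than $A^{-2}$ columns. In that case we use whole cubes and add up their squared averages. The fluctuation of this sum produces the term $(Nm)^{-2\lambda/(4\lambda+d_2)}$.

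\begin{lemma}\label{lem:dist}
Fix $f$, $\alpha$ and a regular $\beta$. With probability at least $1-1/m$, for every row $u$ and stencil $(I,s)$, the vector $w=e_u-s$ satisfies
\[
\hat d^2(w)\le\|g_w\|_\infty^2\qquad\text{and}\qquad\|g_w\|_m^2=\tO\big(\hat d^2(w)+\Delta\big).
\]
\end{lemma}

The second inequality bounds the bias of every neighbor. The first implies that most rows have many disjoint neighbors, which bounds the variance.

\begin{lemma}\label{lem:count}
On the event of Lemma \ref{lem:dist}, $\sum_{u\in[n]}1/M_u\le C\ell K_h$.
\end{lemma}

For Theorem \ref{thm:comp}, we cannot hand the procedure the whole matrix $X$, because the fully observed problem may be easy. The reduction has to use the budget. We build instances with $F_{ui}=\langle\phi_i,\theta_u\rangle$ in dimension $T\approx N^2\Delta^2$, where any $N$ of the vectors $\phi_i$ together carry less information than one observation of $\theta_u$ in standard Gaussian noise. The next lemma then answers the queries as they arrive.

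\begin{lemma}\label{lem:sim}
Let $Y_u\sim \mathcal N(\theta_u,I_T)$ be independent, and let $\phi_1,\dots,\phi_m\in\Reals^T$. There is a polynomial-time simulator that sees only the $Y_u$ and the $\phi_i$ and has the following property. Suppose that the set $S$ queried in each row always satisfies $\sum_{i\in S}\phi_i\phi_i^\top\preceq\frac12I_T$. Then the answer to each adaptive query $(u,i)$, conditionally on the past, has law $\mathcal N(\langle\phi_i,\theta_u\rangle,1)$.
\end{lemma}

A planted clique supplies one cluster of vectors $\theta_u$, which is too small to affect the MSE. We therefore generate many more clusters with the same law. The procedure cannot tell which cluster came from the input, so it estimates that one as well as it estimates the others.

\appendix

\section{Statement of Lemmas}

Besides the three lemmas above we need one geometric fact. Call a cube \emph{$A$-strong} for $g$ if $g\ge A/4$ throughout it or $g\le-A/4$ throughout it.

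\begin{lemma}\label{lem:strong}
Let $L'=(q+1)L$ and $0<A\le L'$. There is an integer $j(A)\ge0$ with $2^{j(A)}\le CA^{-1/\lambda}$ for which the following holds. Let $\beta$ be regular, let $g\in\cH(\lambda,L')$, and let $\nu_A$ be the fraction of columns with $|g(\beta_i)|>A$. Then for $j(A)\le j\le J$, at least a fraction $c\nu_A$ of the level-$j$ cubes are $A$-strong.
\end{lemma}

We also use three standard facts.
\begin{enumerate}
\item[(F1)] The Chernoff bounds for sampling with replacement also hold for sampling without replacement \cite{Hoeffding}.
\item[(F2)] A $k\times T$ standard Gaussian matrix has operator norm at most $\sqrt k+\sqrt T+x$ with probability at least $1-e^{-x^2/2}$ \cite{DS}.
\item[(F3)] For an urn with $n_0$ balls of two colors, the laws of the colors in $n$ draws with and without replacement are within total variation distance $4n/n_0$ \cite{DF}.
\end{enumerate}

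The lower bounds use bump functions. In each dimension $d$, fix a smooth $\psi$ with values in $[0,1]$ that is supported in $(0,1)^d$ and equals one on $[\frac14,\frac34]^d$. Given grids of side $h_1$ on $[0,1]^{d_1}$ and $h_2$ on $[0,1]^{d_2}$, let $\psi_k(\alpha)$ and $\psi_j(\beta)$ be its rescalings to cells $k$ and $j$. The supports are disjoint, so
\begin{equation}\label{eq:bump}
\sum_{k,j}\tau_{kj}\psi_k(\alpha)\psi_j(\beta)\in\cH(\lambda,L)\qquad\text{whenever }\max_{k,j}|\tau_{kj}|\le c\min(h_1,h_2)^\lambda .
\end{equation}

\section{Proof of Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $N\le C\ell^2$, the claim holds because $\Delta\ge1/N$. Otherwise, Chernoff's bound for the level-$J$ cubes shows that $\beta$ is regular with probability at least $1-2me^{-3\ell}\ge1-1/m$. The loss is at most $4L^2$. Failure of regularity or of the event in Lemma \ref{lem:dist} therefore contributes $O(1/m)=O(\Delta)$.

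Condition on $\alpha$, $\beta$, the panel and $X'$, and suppose that neither failure occurs. The weights $W$ are now fixed, and the vectors $x_v$ are independent with means $F_v$. The indicator vector of $\cE_v$ has covariance at most $2(N_2/m)I$, so
\[
\Cov(x_v)\preceq(2L^2+2)\frac m{N_2}I,\qquad \E\|\tilde F_v-\Pi F_v\|_m^2\le \frac{CD_h}N .
\]
The selected stencils have disjoint supports, so $\|W_u\|_2^2\le q/M_u$. Clipping does not increase the loss, and hence
\[
\E\|\hat F_u-F_u\|_m^2\le\|F_u-\Pi F_u\|_m^2+\|g_{e_u-W_u}\|_m^2+\frac{CD_h}{NM_u}.
\]
The first term is at most $Ch^{2\lambda}$ by Taylor's theorem. By convexity and Lemma \ref{lem:dist}, the second is at most $\max_k\|g_{e_u-s_k}\|_m^2=\tO(\eta^2+\Delta)$. Averaging over $u$ and applying Lemma \ref{lem:count} gives
\[
\MSE=\tO\Big(h^{2\lambda}+\Delta+\frac{K_hD_h}{nN}\Big),
\]
which is $\tO(R+\Delta)$ by \eqref{eq:balance}.
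\end{proof}

\section{Concentration of Distance Estimates}

\begin{proof}[Proof of Lemma \ref{lem:strong}]
On a level-$j$ cube, $g$ is within $C_02^{-j\lambda}$ of a polynomial of degree less than $\lambda$, for a constant $C_0$. Let $j_0\ge0$ be the least integer with $C_02^{-j_0\lambda}\le A/8$. Suppose that a level-$j_0$ cube $Q$ contains a point where $|g|>A$. Its polynomial $P$ then has $\sup_Q|P|\ge7A/8$.

By equivalence of norms on polynomials of bounded degree, $P$ is Lipschitz on $Q$ with constant $C2^{j_0}\sup_Q|P|$. So for a constant integer $k_0$, there is a level-$(j_0+k_0)$ subcube of $Q$ on which $P$ has one sign and $|P|\ge7A/16$. This subcube is $A$-strong, and so are all of its subcubes.

Set $j(A)=j_0+k_0$. By regularity, at least a fraction $\nu_A/2$ of the level-$j_0$ cubes contain a column with $|g(\beta_i)|>A$. The claim follows with $c=2^{-k_0d_2-1}$.
\end{proof}

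\begin{proof}[Proof of Lemma \ref{lem:dist}]
There are $e^{O(\ell)}$ vectors $w$, and we will use $e^{O(\ell)}$ events for each. It suffices that each event fails with probability at most $e^{-C'\ell}$, for a large constant $C'$. We call such events \emph{likely}. Fix $w$ and write $g=g_w\in\cH(\lambda,L')$. Note that $N_1\ge cN/\ell$, and that $r_jt_j\ge N_1/2$ whenever $t_j\ge1$.

\emph{Observation noise.} Let $\bar g_B$ be the average of $g(\beta_i)$ over a block $B$, and let $E_j=t_j^{-1}\sum_{B\in\cB_j}\bar g_B^2$. Given the panel, the variables $\sqrt{r_j}\bar X_B(w)$ for $B\in\cB_j$ are independent Gaussians. Their means are $\sqrt{r_j}\bar g_B$ and their variance is $2\|w\|_2^2=O(1)$. For large $\gamma$, Gaussian and chi-square tail bounds make the following events likely:
\begin{gather}
|\bar X_B(w)-\bar g_B|\le\gamma\sqrt{\ell/r_j},\label{eq:max}\\
\Big|\sum_{B\in\cB_j}\big(r_j\bar X_B(w)^2-2\|w\|_2^2\big)-r_jt_jE_j\Big|\le\tfrac12r_jt_jE_j+\gamma\big(\sqrt{t_j\ell}+\ell\big).\nonumber
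\end{gather}
In the second line, the cross term $C\sqrt{r_jt_jE_j\ell}$ has been bounded by $\frac12r_jt_jE_j+C\ell$. On these events $U_j$ and $V_j$ are at most $\|g\|_\infty^2$, which is the first claim. We also obtain
\begin{equation}\label{eq:energy}
E_j\le4\hat d^2(w)+C\,\frac{\sqrt{t_j\ell}+\ell}{N_1}.
\end{equation}

\emph{Single columns.} By (F1), it is likely that $E_{J+1}\ge\frac12\|g\|_m^2-C\ell/N_1$. With \eqref{eq:energy}, this gives
\[
\|g\|_m^2=\tO\big(\hat d^2(w)+N^{-1/2}\big).
\]
Put $\delta=(Nm)^{-\lambda/(4\lambda+d_2)}$. If $\delta^2\ge N^{-1/2}$, then $\Delta=N^{-1/2}$ and the proof is complete. From now on suppose that $\delta^2<N^{-1/2}$. Then $\Delta=\max(1/N,\delta^2)$ and
\begin{equation}\label{eq:delta}
\delta^{-d_2/\lambda}=Nm\delta^4\le m .
\end{equation}

\emph{Decomposition by amplitude.} Let $A_0=(C\ell)^{\lambda/d_2}\delta$ with $C$ large. By \eqref{eq:delta}, $j(A)\le J$ for all $A\in[A_0,L']$. We have
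\[
\|g\|_m^2\le A_0^2+4\sum_AA^2\nu_A,
\]
where the sum is over the $O(\ell)$ values $A=A_0,2A_0,4A_0,\dots$ that are at most $L'$. It remains to show that $A^2\nu_A=\tO(\hat d^2(w)+\Delta)$ for each of them. We may assume that $A^2\nu_A\ge C_1\ell^2/N_1$, for a constant $C_1$ chosen below.

We select a level $j$ according to two cases.
\begin{itemize}
\item[] \textbf{Case 1:} $r_{j(A)}A^2\le(16\gamma)^2\ell$. Take $j=j(A)$.
\item[] \textbf{Case 2:} otherwise. Take the largest $j\le J$ with $r_jA^2>(16\gamma)^2\ell$.
\end{itemize}
In both cases $j\ge j(A)$ and $r_jA^2\le C\ell$. In Case 2 the latter follows from $r_j\le2^{d_2}r_{j+1}$ if $j<J$, and from $r_J\le C\ell$ if $j=J$. Thus $\nu_AN_1/r_j\ge C_1\ell/C$, and we can make $\nu_At_j$ any desired multiple of $\ell$ by enlarging $C_1$. By Lemma \ref{lem:strong} and (F1), it is then likely that at least $c\nu_At_j\ge1$ blocks of $\cB_j$ lie in $A$-strong cubes. Each such block has $|\bar g_B|\ge A/4$.

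In Case 2, one such block and \eqref{eq:max} give $V_j\ge(A/4-2\gamma\sqrt{\ell/r_j})^2\ge A^2/64$. Hence $A^2\nu_A\le64\hat d^2(w)$.

In Case 1, we have $E_j\ge cA^2\nu_A$. By \eqref{eq:delta},
\[
t_j\le 2N_12^{j(A)d_2}/m\le CN\delta^{-d_2/\lambda}/m=CN^2\delta^4 .
\]
So \eqref{eq:energy} gives $A^2\nu_A=\tO(\hat d^2(w)+\delta^2+1/N)$, as required.
\end{proof}

\section{Nearest Neighbor Analysis}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Divide $[0,1]^{d_1}$ into cells of side $h$. At most $K_h$ cells contain a row. Fix one of them, and let $z_u\in\Reals^q$ list the monomials in $\alpha_u$ of degree less than $\lambda$.

Among the rows in the cell, choose a set $H_1$ whose vectors $z_v$ form a basis of maximal volume for the span of all the vectors in the cell. Then $1\le|H_1|\le q$. By Cramer's rule, every $z_u$ in the cell is a combination of this basis with coefficients in $[-1,1]$. Remove $H_1$ and repeat. This partitions the rows of the cell into layers $H_1,H_2,\dots$.

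Let $u\in H_t$ and $k\le t$. Then $z_u=\sum_{v\in H_k}s_vz_v$ with $|s_v|\le1$. For each fixed $\beta$, this identity cancels the Taylor polynomial of $f(\cdot,\beta)$ on the cell, so
\begin{equation}\label{eq:span}
\Big\|f(\alpha_u,\cdot)-\sum_{v\in H_k}s_vf(\alpha_v,\cdot)\Big\|_\infty\le Ch^\lambda .
\end{equation}
Rounding the coefficients to multiples of $1/m$ adds at most $qL/m$. By the first inequality of Lemma \ref{lem:dist}, the resulting stencil is a neighbor of $u$.

Row $u$ therefore has neighbors on each of the disjoint sets $H_1,\dots,H_t$. By maximality, each of these sets meets $I_1\cup\dots\cup I_{M_u}$, which has at most $qM_u$ elements. Hence $M_u\ge t/q$. The cell contributes at most $\sum_{t\le n}q^2/t\le C\ell$ to $\sum_u1/M_u$.
\end{proof}

\section{Statistical Benchmark}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
The lower bounds use only that the expected number of queries in each row is at most $N$. They therefore cover uniform sampling as well.

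\emph{The term $R$.} In \eqref{eq:bump}, take $h_1=h_2=h$ and independent uniform signs $\tau_{kj}=\pm\tau$, where $\tau=c_0h^\lambda$. Reveal $\alpha$ to the procedure, and condition on $\alpha$ and $\beta$. Let
\[
\omega_{kj}=\frac1{nm}\sum_{u,i}\psi_k(\alpha_u)^2\psi_j(\beta_i)^2 .
\]
Projecting $\hat F$ onto the bumps shows that the loss is at least $\sum\omega_{kj}(\hat\tau_{kj}-\tau_{kj})^2$ for some estimates $\hat\tau_{kj}$.

Let $n_{kj}$ be the expected number of queries in the pair of cells $(k,j)$, averaged over the signs. Flipping $\tau_{kj}$ contributes at most $2\tau^2$ to the Kullback--Leibler divergence for each such query, and nothing for other queries. By the chain rule and the inequalities of Pinsker and Jensen, the flip changes the law of the transcript by at most $\tau\sqrt{n_{kj}}$ in total variation, on average over the signs. So $\E(\hat\tau_{kj}-\tau_{kj})^2\ge\tau^2/4$ whenever $n_{kj}\le1/(4\tau^2)$. At most $4\tau^2nN$ pairs violate this condition. By Cauchy--Schwarz, the Bayes risk is at least
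\[
\frac{\tau^2}4\,\E\Big[\sum\omega_{kj}-2\tau\Big(nN\sum\omega_{kj}^2\Big)^{1/2}\Big].
\]
Now $\E\sum\omega_{kj}\ge2^{-d_1-d_2}$, while
\[
\E\sum\omega_{kj}^2\le(h^{d_1}+1/n)(h^{d_2}+1/m)\le 4/(K_hD_h).
\]
By \eqref{eq:balance}, the subtracted term has mean at most $4c_0$. For small $c_0$ the risk is at least $cR$.

\emph{The term $1/N$.} Take $f(\alpha,\beta)=c_0N^{-1/2}(2\alpha^{(1)}-1)$, where $\alpha^{(1)}$ is the first coordinate. Each row is then constant, with a symmetric law. Flipping the sign of one row changes the law of the transcript by at most $c_0$ in total variation. So each row has expected loss at least $c/N$.

\emph{Least squares.} Define a finite class $\cM$ of matrices as follows. Choose $qK_h$ vectors from a $1/m$-net, in $\|\cdot\|_m$, of the ball of radius $L$ in the range of $\Pi$. Let each row be a combination of at most $q$ of them, with coefficients in $[-1,1]\cap\frac1m\mathbb Z$. Then clip the entries to $[-L,L]$. We have $\log|\cM|\le C\ell(K_hD_h+n)$. By \eqref{eq:span} with $k=1$, some member of $\cM$ is within mean squared distance $C(h^{2\lambda}+m^{-2})$ of $F$.

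Under uniform sampling, let $Z_G$ be the sum of $(X_{ui}-G_{ui})^2-(X_{ui}-F_{ui})^2$ over the observed entries. Given $F$, it is a sum of independent terms with total mean $p\|G-F\|_F^2$. Bernstein's inequality gives $|Z_G-\E Z_G|\le\frac12\E Z_G+Cx$ with probability at least $1-2e^{-x}$. By a union bound, the least squares estimator over $\cM$ has risk at most
\[
C\Big(h^{2\lambda}+m^{-2}+\frac{\log|\cM|}{nN}\Big)=\tO(R+1/N).
\]
Sampling at rate $p/2$ respects the budget in every row except with probability $ne^{-N/6}$. This is negligible when $N\ge C\ell$, and otherwise the claim is trivial.
\end{proof}

\section{Computational Lower Bound}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
For each row the simulator keeps a vector $y_u$ and a matrix $G_u$, initially $Y_u$ and $I_T$. The invariant is that, given the past queries and answers, the $y_u$ are independent with laws $\mathcal N(G_u\theta_u,G_u)$. On query $(u,i)$, it draws a fresh standard Gaussian $\zeta$, answers
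\[
x=\phi_i^\top G_u^{-1}y_u+\big(1-\phi_i^\top G_u^{-1}\phi_i\big)^{1/2}\zeta,
\]
and replaces $(y_u,G_u)$ by $(y_u-\phi_ix,\ G_u-\phi_i\phi_i^\top)$. The hypothesis keeps $G_u\succeq\frac12I_T$ before and after the update, so the square root is real.

Given the past, $x$ is Gaussian with mean $\langle\phi_i,\theta_u\rangle$ and variance one, and $\Cov(y_u,x)=\phi_i$. Hence $y_u-\phi_ix$ is independent of $x$. Its mean is $(G_u-\phi_i\phi_i^\top)\theta_u$ and its covariance is $G_u-\phi_i\phi_i^\top$, so the invariant is preserved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
We prove both parts together. Let $m'=m$ in part (a) and $m'=N$ in part (b), and in this proof write $\Delta=\Delta(N,m')$. In part (a) with $\kappa_2\ge1+d_2/(2\lambda)$, the claim follows from Theorem \ref{thm:stat}. In every other case $N\Delta$ grows as a positive power of $N$, and
\begin{equation}\label{eq:Dbounds}
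\Delta\le N^{-1/2},\qquad \Delta^{2+d_2/(2\lambda)}\le (Nm')^{-1}.
\end{equation}
Suppose that a polynomial-time procedure has risk at most $\mathcal R:=\Delta\ell^{-9-2\lambda}$ for all large $N$. We construct a test that contradicts the conjecture. Below, ``w.h.p.'' means with probability $1-o(1)$ as $N\to\infty$.

\paragraph{Parameters.}
Let $1/h_1$ be the least even integer that is at least $(\ell\sqrt n)^{1/d_1}$. The row grid has $2K=h_1^{-d_1}\asymp\ell\sqrt n$ cells. We call cells $1,\dots,K$ \emph{active} and the others \emph{null}. The column grid has side $h_2=1/\lceil\Delta^{-1/(2\lambda)}\rceil$ and $D=h_2^{-d_2}$ cells. Since $n=O(\Delta^{-d_1/\lambda})$,
\begin{equation}\label{eq:room}
\min(h_1,h_2)^{2\lambda}\ge\Omega\big(\Delta\,\ell^{-2\lambda}\big).
\end{equation}
The planted clique instance has parameters
\[
k_1=\lceil\sqrt n\rceil,\qquad n_0=(K+1)k_1\asymp n\ell,\qquad T=\lceil N^2\Delta^2\rceil,\qquad k_2=\lfloor\sqrt T/\ell\rfloor .
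\]
These satisfy the conditions of the conjecture.

\paragraph{Column vectors.}
The test draws $\beta$ and independent vectors $a_1,\dots,a_D\sim\mathcal N(0,I_T)$. If $\beta_i$ lies in cell $j$, it sets
\[
\phi_i=\rho\,\psi_j(\beta_i)\,a_j,\qquad\rho^2=N^{-1}\ell^{-3-2\lambda}.
\]
Let $\Phi$ be the $m\times T$ matrix with rows $\phi_i^\top$. Put $r=C(m'/D+\ell)$ with $C$ large. By \eqref{eq:Dbounds}, $T\le N$ and $Tm'/D\le2N$, so $rT\le CN\ell$.

By (F2) and a union bound, w.h.p.\ every $I\subseteq[D]$ satisfies $\|\sum_{j\in I}a_ja_j^\top\|\le C(T+|I|\ell)$. Now take any weights $0\le n_j\le r$ with $\sum_jn_j\le2N$. For a unit vector $x$, the sum $\sum_jn_j\langle a_j,x\rangle^2$ is at most $r$ times the sum of the $\lceil2N/r\rceil$ largest values of $\langle a_j,x\rangle^2$. Therefore, simultaneously for all such weights,
\begin{equation}\label{eq:rip}
\rho^2\Big\|\sum_jn_ja_ja_j^\top\Big\|\le C\rho^2r\big(T+\lceil2N/r\rceil\ell\big)\le C\rho^2N\ell^2\le\tfrac12 .
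\end{equation}

W.h.p.\ each cell $j$ contains $m_j\le C(m/D+\ell)$ columns. In part (a), any $N$ distinct columns then have cell counts $n_j\le r$. In part (b), w.h.p.\ every row observes at most $2N$ columns, with at most $r$ in each cell. In both parts, \eqref{eq:rip} shows that the hypothesis of Lemma \ref{lem:sim} holds w.h.p. Applying \eqref{eq:rip} with $n_j=Nm_j/m$ also gives
\begin{equation}\label{eq:Phi}
\|\Phi\|^2\le m/N .
\end{equation}

\paragraph{Row vectors.}
We first make the input Gaussian, in the manner of \cite{MW}. Let $\varphi$ be the standard normal density, and let $\varphi_+$ be the density of $\mathcal N(1/\ell,1)$ conditioned on $(-\infty,\ell/2]$. For large $N$ we have $\varphi_+\le2\varphi$, so $\varphi_-=2\varphi-\varphi_+$ is a density. Replace each input sign $\pm1$ by an independent draw from $\varphi_\pm$, and call the resulting rows $Z_1,\dots,Z_{n_0}$.

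Under $H_0$ these rows are independent $\mathcal N(0,I_T)$. Under $H_1$, let $\mu_1$ be $1/\ell$ times the indicator vector of the planted columns. Given the planted sets, the rows are independent, with law $\mathcal N(\mu_1,I_T)$ if planted and $\mathcal N(0,I_T)$ otherwise. This holds up to a total variation error $n_0Te^{-\Omega(\ell^2)}=o(1)$, which we ignore from here on.

The test generates independent vectors $\mu_2,\dots,\mu_K$, each equal to $1/\ell$ times the indicator of a uniform $k_2$-subset of $[T]$. For each $u\le n$, it draws a uniform cell among the $2K$ row cells and a uniform point $\xi_u\in[0,1]^{d_1}$. If the cell is some $k\in\{2,\dots,K\}$, it overwrites $Z_u$ by a draw from $\mathcal N(\mu_k,I_T)$. Otherwise it keeps $Z_u$. It then sets
\[
Y_u=\psi(\xi_u)Z_u+\big(1-\psi(\xi_u)^2\big)^{1/2}Z_u',
\]
where $Z'_u$ is a fresh standard Gaussian vector. The rows $Z_v$ with $v>n$ are held out.

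\paragraph{The test.}
Run the procedure on $\beta$, answering its queries by Lemma \ref{lem:sim}. If the hypothesis of that lemma is violated during the run, accept $H_0$. Otherwise compute $\hat\mu_u=\Phi^\top\hat F_u$ for each $u\le n$. Reject $H_0$ if
\[
\langle Z_v,\hat\mu_u\rangle>\ell\,\|\hat\mu_u\|_2\qquad\text{for some }u\le n<v .
\]
The test runs in polynomial time. Under $H_0$, the held-out rows are independent of the $\hat\mu_u$. The test then rejects with probability at most $nn_0e^{-\ell^2/2}=o(1)$.

\paragraph{The instance seen under $H_1$.}
We claim that w.h.p.
\begin{equation}\label{eq:goal}
\langle\mu_1,\hat\mu_u\rangle>2\ell\,\|\hat\mu_u\|_2\qquad\text{for some }u\le n .
\end{equation}
This event does not involve the held-out rows. By (F3), at a cost of $4n/n_0=o(1)$, we may assume that each of the first $n$ rows is planted independently with probability $1/(K+1)$.

For the analysis, assign each row $u\le n$ to a cell as follows. An overwritten row keeps the cell that was drawn for it. A kept row goes to cell $1$ if it is planted, and to a uniformly random null cell otherwise. Each cell then has probability $1/(2K)$. Let $\alpha_u$ be the point with relative position $\xi_u$ in the assigned cell. The $\alpha_u$ are independent and uniform, and $Y_u\sim\mathcal N(\theta_u,I_T)$ with $\theta_u=\sum_{k\le K}\psi_k(\alpha_u)\mu_k$.

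By Lemma \ref{lem:sim}, up to total variation $o(1)$, the procedure is being run in our model with the latent function
\[
f(\alpha,\beta)=\sum_{k\le K}\sum_{j\le D}\tau_{kj}\psi_k(\alpha)\psi_j(\beta),\qquad\tau_{kj}=\rho\langle a_j,\mu_k\rangle .
\]
This function is random and independent of the covariates. We prove \eqref{eq:goal} in this exact model.

Each $\tau_{kj}$ is a centered Gaussian with variance $\tau^2=\rho^2k_2/\ell^2\asymp\Delta\ell^{-6-2\lambda}$. The event $\mathcal G=\{\max\tau_{kj}^2\le C\ell\tau^2\}$ therefore holds w.h.p. On this event, $f\in\cH(\lambda,L)$ by \eqref{eq:bump} and \eqref{eq:room}.

Call $u$ a \emph{core row} if $\psi_1(\alpha_u)=1$ for the bump of row cell $1$. Such a row has $F_u=\Phi\mu_1$. Since $n/K\to\infty$, w.h.p.\ there are at least $cn/K$ core rows. Also, w.h.p.\ a constant fraction of the columns lie where their bump equals one. Each column lies in a cell $j$ with $\tau_{1j}^2<\tau^2/\ell$ with probability $o(1)$. By Markov's inequality, such columns form a vanishing fraction w.h.p. Hence w.h.p.
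\begin{equation}\label{eq:signal}
\|\Phi\mu_1\|_m^2\ge c\tau^2/\ell\ge c\,\Delta\ell^{-7-2\lambda}.
\end{equation}

\paragraph{Symmetry.}
Permuting the active cells together with the vectors $\mu_k$ preserves their joint law, and it leaves $F$ and $\mathcal G$ unchanged. The procedure sees only $\beta$ and entries of $X$. Its expected loss on $\mathcal G$ is therefore the same in every active cell, and
\[
\E\Big[\Ind(\mathcal G)\sum_{u\text{ in cell }1}\|\hat F_u-F_u\|_m^2\Big]\le \frac{n\mathcal R}K .
\]
By Markov's inequality, w.h.p.\ some core row $u$ has $\|\hat F_u-F_u\|_m^2\le\ell\mathcal R=\Delta\ell^{-8-2\lambda}$. By \eqref{eq:signal}, this row satisfies $\|\hat F_u-F_u\|_2\le\frac12\|F_u\|_2$. It follows that
\[
\langle\mu_1,\hat\mu_u\rangle=\langle F_u,\hat F_u\rangle\ge\tfrac12\|F_u\|_2^2,\qquad\|\hat\mu_u\|_2\le\tfrac32\|\Phi\|\,\|F_u\|_2 .
\]
By \eqref{eq:Phi} and \eqref{eq:signal}, the ratio of these two quantities is at least
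\[
\tfrac13\sqrt N\,\|F_u\|_m\ge c\,\big(N\Delta\,\ell^{-7-2\lambda}\big)^{1/2}.
\]
This grows as a power of $N$, which proves \eqref{eq:goal}.

Finally, since $n=o(n_0)$, w.h.p.\ some held-out row $v$ is planted. Given the planted sets, $Z_v\sim\mathcal N(\mu_1,I_T)$ is independent of the $\hat\mu_u$. By \eqref{eq:goal}, the test rejects w.h.p.\ under $H_1$. Both of its error probabilities thus tend to zero, contradicting the conjecture.
\end{proof}

\end{document}
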